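\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}

\newcommand{\name}{\texttt{AdaDPS}\xspace}
\newcommand{\E}{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Private Adaptive Optimization with a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioning with public gradients lets differentially private training use adaptive learning rates. The main guarantee for this approach is the convex convergence theorem for \name \citep{li2022}, whose proof combines summation by parts with a delicate induction inherited from the analysis of RMSProp. We replace both by a one-step inequality for a single potential. The proof takes four displayed formulas and uses no auxiliary lemma. It gives the full theorem with a smaller constant, $1/(a\gamma)$ in place of $(2-\gamma)/(a\gamma)$. It also allows the distance to the optimum to be random, as it must be under Gaussian noise.
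\end{abstract}

\section{Introduction}

Differentially private training usually clips gradients and perturbs them with Gaussian noise \citep{abadi2016}. This noise also corrupts the statistics on which adaptive optimizers rely. \name \citep{li2022} avoids the problem by computing an RMSProp preconditioner from public data and applying it before the noise is added. For convex objectives, Theorem~2 of that paper bounds the excess loss by the usual RMSProp term plus the size of the noise in the norm of the preconditioner.

The statement is simple, but its proof is indirect. The loss is split into several sums that are estimated by different methods, and the hardest one requires an induction that runs the second-moment recurrence backwards. Here we show that the split is unnecessary, using two observations.

\paragraph{Reading the Recurrence Forwards.} Multiplying the second-moment recurrence by $t$ shows that the square of the effective preconditioner grows at every step by at least a fixed multiple of the squared private gradient.

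\paragraph{Using the Bound as a Potential.} Both the change of norm and the squared step length are then at most a multiple of the increase in the preconditioner. The leading term of the desired bound, minus the weighted squared distance to the optimum, therefore pays for the loss one iteration at a time.

\medskip
Our contributions are as follows.
\begin{itemize}
\item We give a short, self-contained proof of the convex guarantee for \name, under all of its parameter choices and with a smaller constant.
\item We prove the bound with a random distance to the optimum, so that it applies to the algorithm with its Gaussian noise.
\item We obtain the guarantee for a fixed preconditioner by changing one estimate in the same proof.
\end{itemize}

\section{Related Work}\label{sec:related}

The analysis of \citet{li2022} extends that of \citet{mukkamala2017} for RMSProp, whose Lemma~4.1 is the source of the induction and of the factor $2-\gamma$. We know of no other proof of the private result. For non-private Adam-type methods, \citet[Theorem~5]{reddi2018} impose two conditions: the inverse learning rates are non-decreasing, and they dominate those of AdaGrad. Our first observation is a one-step form of these conditions. \citet{huang2018} verify the monotonicity condition for a related family of averaging weights.

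Our elementary ingredients are classical. The inequality $p^2-q^2\le 2p(p-q)$ underlies the summation lemma used for self-confident learning rates and AdaGrad \citep{auer2002,mcmahan2010,duchi2011}. The closest short argument we know is the analysis of diagonal AdaGrad by \citet[Appendix~E.3]{ou2026}. It bounds the distance sum and the gradient sum separately, and its leading constant is ours with $a=\gamma=1$. For plain AdaGrad, our proof merges those two estimates into one. The amortized style follows \citet{bansal2017}. Keeping the largest distance to the optimum inside the bound is also a known device \citep{duchi2011,bojovic2026}. What we add is the resulting direct proof for RMSProp with public gradients and privacy noise.

\section{Preliminaries and Setup}

The objective is $F(w)=\frac1n\sum_{i=1}^n f(x^i;w)$ for $w\in\mathbb{R}^d$, with a minimizer $w^*$ and $F^*:=F(w^*)$. At iteration $t$, write $g^{i,t}:=\nabla f(x^i;w^t)$. Let $g^t$ be the average of these gradients over a fresh, uniformly sampled private mini-batch $B$ of size $b$, so that $\E[g^t\mid w^t]=\nabla F(w^t)$. Let $\hat g^t$ be the corresponding average over a public mini-batch.

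\paragraph{Notations.} Products, quotients, powers and inequalities of vectors are coordinate-wise, and a scalar added to a vector is added to every coordinate. For $H\ge 0$, we write $\|u\|_H^2:=\sum_j H_ju_j^2$ and $\|H\|_1=\sum_jH_j$. A superscript $t$ is an iteration index, and $[T]:=\{1,\dots,T\}$.

\section{\name: The Update and Its Effective Preconditioner}

Fix $w^1\in\mathbb{R}^d$, $v^0\ge0$, a step-size parameter $\alpha>0$, a clipping threshold $C$, a noise multiplier $\sigma$, and damping constants $\epsilon^t\ge0$. With public data and the RMSProp preconditioner, \name performs
\begin{align*}
v^t&=\beta^tv^{t-1}+(1-\beta^t)(\hat g^t)^2,\qquad A^t=\sqrt{v^t}+\epsilon^t,\\
w^{t+1}&=w^t-\frac{\alpha}{\sqrt t}\Big(\frac1b\sum_{i\in B}\mathrm{clip}\big(g^{i,t}/A^t,\,C\big)+N^t\Big).
\end{align*}
Here $\mathrm{clip}(g,C)$ rescales $g$ to Euclidean norm $C$ if it is longer than $C$. The noise $N^t\sim\mathcal N(0,\sigma^2C^2b^{-2}I)$ is independent of the past and of the current mini-batches. Since the update divides by $A^t$, its entries are understood to be positive. The bounds involve $A^T$, so we carry out iteration $T$ as well, but assume nothing about $w^{T+1}$.

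\subsection{Intuition for $H^t$}

Absorb the learning-rate decay into the preconditioner by setting
\[
H^t:=\sqrt t\,A^t,\qquad H^0:=0 .
\]
Without clipping or noise, the step is $-\alpha g^t/H^t$. If we measure the distance to $w^*$ in the norm $\|\cdot\|_{H^t}$, each iteration incurs two errors in each coordinate. Changing the norm costs $(H^t-H^{t-1})(w^t-w^*)^2$, and taking the step costs $\alpha^2(g^t)^2/H^t$. The first is visibly a multiple of $H^t-H^{t-1}$. So is the second, because a large gradient forces $H^t$ to grow. Both can therefore be charged to $\|H^t\|_1$ as soon as they occur.

\paragraph{Comparison to \citet{li2022}.} The original proof sums over time first. It regroups the distance terms by parts, proves that $H^t$ is monotone, and bounds the resulting sum $T_1$. It then bounds the gradient sum $T_2$ by induction. This needs a base case, an expression for $v^{t-1}$ in terms of $v^t$, a tangent-line estimate for the square root, and a sign check, which costs the factor $2-\gamma$ at $t=2$. The route of \citet{reddi2018} would replace that induction by a comparison with AdaGrad. It would still need summation by parts, the AdaGrad summation lemma, and a conversion of the gradient sum back to $A^T$. In our proof one inequality controls both errors, and we sum over time only at the end.

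\section{Convergence Analysis}\label{sec:analysis}

\subsection{Convex Convergence}

We keep the numbering of the assumptions in \citet{li2022}.

\begin{assumption}\label{as:dist}
For some constant $D$, all $t\in[T]$ satisfy $\|w^t-w^*\|_2\le D$.
\end{assumption}
\begin{assumption}\label{as:clip}
All $t\in[T]$ and $i\in[n]$ satisfy $\|g^{i,t}/A^t\|_2\le C$.
\end{assumption}
\begin{assumption}\label{as:gap}
For some $a\in(0,1]$, all $t\in[T]$ satisfy $a(\hat g^t)^2\le(g^t)^2\le\frac1a(\hat g^t)^2$.
\end{assumption}

Assumption~\ref{as:clip} serves only to make clipping inactive, and we use only the upper bound in Assumption~\ref{as:gap}. Our main statement weakens Assumption~\ref{as:dist}.

\begin{theorem}\label{thm:main}
Let $F$ be convex and let Assumptions~\ref{as:clip} and~\ref{as:gap} hold. Suppose that $1-\frac1t\le\beta^t\le1-\frac\gamma t$ for some $\gamma\in(0,1]$, and that $\sqrt t\,\epsilon^t$ is non-decreasing. Let $D$ be any constant or random variable with $\|w^t-w^*\|_\infty\le D$ for all $t\in[T]$, and set $G_0:=\frac{D^2}{2\alpha}+\frac{\alpha}{a\gamma}$. Then
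\[
\frac1T\sum_{t=1}^T\E[F(w^t)]-F^*\le\frac{1}{\sqrt T}\,\E\big[G_0\|A^T\|_1\big]+\frac{\alpha}{\sqrt T}\max_{t\in[T]}\E\big[\|N^t\|_{A^t}^2\big].
\]
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. A minimum is at most an average, $\|\cdot\|_\infty\le\|\cdot\|_2$, and $1\le2-\gamma$. Taking $D$ to be constant therefore gives the original statement.

\begin{corollary}[Theorem~2 of \citealp{li2022}]\label{cor:main}
Let $F$ be convex, let Assumptions~\ref{as:dist}--\ref{as:gap} hold, and choose $\beta^t$ and $\epsilon^t$ as in Theorem~\ref{thm:main}. With $G:=\frac{D^2}{2\alpha}+\frac{\alpha(2-\gamma)}{a\gamma}$,
\[
\min_{t\in[T]}\E[F(w^t)]-F^*\le\frac{G}{\sqrt T}\sum_{j=1}^d\E[A_j^T]+\frac{\alpha}{\sqrt T}\max_{t\in[T]}\E\big[\|N^t\|_{A^t}^2\big].
\]
\end{corollary}

\paragraph{Remark (Bounded Iterates and Gaussian Noise).} If $\sigma C>0$, then $w^2$ is a non-degenerate Gaussian given the first mini-batches. Hence, for $T\ge2$, no constant satisfies Assumption~\ref{as:dist} almost surely. Our proof does not exploit this. Theorem~\ref{thm:main} applies to the unmodified algorithm with $D=\max_{t\in[T]}\|w^t-w^*\|_\infty$, although it does not bound this quantity.

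To obtain a constant $D$, one can project each iterate onto a fixed axis-parallel box containing $w^1$ and $w^*$, and let $D$ be its longest side. This is post-processing, so it costs no privacy. It can only decrease each $|w_j^{t+1}-w_j^*|$, so the equality in \eqref{eq:noise} below becomes ``$\le$'' and the rest of the proof is unchanged.

\subsubsection{Fixed $A^t$}

The same potential gives Theorem~3 of \citet{li2022} with explicit constants.

\begin{theorem}\label{thm:fixed}
Let $F$ be convex, and run the update with a deterministic vector $A>0$ in place of $A^t$. Let Assumption~\ref{as:clip} hold, let $D$ be as in Theorem~\ref{thm:main}, and set $R:=\max_{j\in[d],\,t\in[T]}\E[(g_j^t)^2]/A_j^2$. Then
\[
\frac1T\sum_{t=1}^T\E[F(w^t)]-F^*\le\Big(\frac{\E[D^2]}{2\alpha}+\alpha R\Big)\frac{\|A\|_1}{\sqrt T}+\frac{\alpha}{\sqrt T}\,\E\big[\|N^1\|_A^2\big].
\]
\end{theorem}

\section{Conclusion}

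The convex guarantee for \name follows from one fact about its preconditioner: each increase pays for both the change of norm and the gradient step of that iteration. Using this fact before summing removes the induction and the summation by parts from the original proof, and it strengthens the bound. We have not revisited the privacy accounting or the non-convex results of \citet{li2022}.

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi2016}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \emph{CCS}, 2016.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile.
Adaptive and self-confident on-line learning algorithms. \emph{Journal of Computer and System Sciences}, 64(1), 2002.

\bibitem[Bansal and Gupta(2017)]{bansal2017}
N.~Bansal and A.~Gupta.
Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

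\bibitem[Bojovic et~al.(2026)]{bojovic2026}
M.~Bojovic, S.~Salzo, and M.~Pontil.
AdaGrad-Diff: a corrected version of the adaptive gradient algorithm for composite optimization. arXiv:2602.13112, 2026.

\bibitem[Duchi et~al.(2011)]{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Huang et~al.(2018)]{huang2018}
H.~Huang, C.~Wang, and B.~Dong.
Nostalgic Adam: weighting more of the past gradients when designing the adaptive learning rate. arXiv:1805.07557, 2018.

\bibitem[Li et~al.(2022)]{li2022}
T.~Li, M.~Zaheer, S.~J. Reddi, and V.~Smith.
Private adaptive optimization with side information. In \emph{ICML}, 2022. arXiv:2202.05963.

\bibitem[McMahan and Streeter(2010)]{mcmahan2010}
H.~B. McMahan and M.~Streeter.
Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.

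\bibitem[Mukkamala and Hein(2017)]{mukkamala2017}
M.~C. Mukkamala and M.~Hein.
Variants of RMSProp and Adagrad with logarithmic regret bounds. In \emph{ICML}, 2017. arXiv:1706.05507.

\bibitem[Ou and Wang(2026)]{ou2026}
W.~Ou and X.~Wang.
Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

\bibitem[Reddi et~al.(2018)]{reddi2018}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond. In \emph{ICLR}, 2018. arXiv:1904.09237.

\end{thebibliography}

\appendix

\section{Convergence}

\subsection{Proof for Theorem~\ref{thm:main} (Convex cases)}\label{app:main}

Write $u^t:=w^t-w^*$ and $M:=\max_{t\in[T]}\E\|N^t\|_{A^t}^2$. Recall that $H^t=\sqrt{tv^t}+\sqrt t\,\epsilon^t$ and $H^0=0$.

Since $t\beta^t\ge t-1$, $\;t(1-\beta^t)\ge\gamma$ and $(\hat g^t)^2\ge a(g^t)^2$, the recurrence gives $tv^t\ge(t-1)v^{t-1}+a\gamma(g^t)^2$. Thus $H^t$ is non-decreasing, as is each term of $(H^t)^2=tv^t+2\sqrt{tv^t}\sqrt t\,\epsilon^t+t(\epsilon^t)^2$. Keeping only the increase of the first term,
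\begin{equation}\label{eq:growth}
a\gamma\,(g^t)^2\le(H^t)^2-(H^{t-1})^2\le2H^t(H^t-H^{t-1}).
\end{equation}

Let $y^t:=u^t-\alpha g^t/H^t$. Expanding the square, then using $(u^t)^2\le D^2$ and \eqref{eq:growth}, we have in every coordinate
\begin{equation}\label{eq:step}
2\alpha g^tu^t+H^t(y^t)^2-H^{t-1}(u^t)^2
=(H^t-H^{t-1})(u^t)^2+\frac{\alpha^2(g^t)^2}{H^t}
\le2\alpha G_0\,(H^t-H^{t-1}).
\end{equation}

Clipping is inactive, so $u^{t+1}=y^t-\alpha N^t/\sqrt t$. The noise is centered and independent of $(y^t,H^t)$. Hence\footnote{We may assume that the right-hand side of the theorem is finite, and then all expectations exist. Indeed, $H^t\le H^T$ and \eqref{eq:growth} bound each coordinate of $H^t(u^t)^2$ and of $\alpha^2(g^t)^2/H^t$ by the integrable variable $2\alpha G_0\|H^T\|_1$. The noise terms are integrable because $M<\infty$, and the cross terms are integrable by Cauchy--Schwarz. We never condition on $G_0$, so it may depend on the whole trajectory.}
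\begin{equation}\label{eq:noise}
\E\|u^{t+1}\|_{H^t}^2=\E\|y^t\|_{H^t}^2+\frac{\alpha^2}{\sqrt t}\,\E\|N^t\|_{A^t}^2 .
\end{equation}

Define the potential $\Phi^t:=\E\big[G_0\|H^t\|_1-\frac1{2\alpha}\|u^{t+1}\|_{H^t}^2\big]$. Sum \eqref{eq:step} over coordinates, divide by $2\alpha$, take expectations and substitute \eqref{eq:noise}. Together with convexity and $\E[g^t\mid w^t]=\nabla F(w^t)$, this gives
\begin{equation}\label{eq:potential}
\E[F(w^t)]-F^*\le\E\langle g^t,u^t\rangle\le\Phi^t-\Phi^{t-1}+\frac{\alpha M}{2\sqrt t}.
\end{equation}
Finally, $\Phi^0=0$, $\;\Phi^T\le\sqrt T\,\E[G_0\|A^T\|_1]$ and $\sum_{t=1}^T\frac1{2\sqrt t}\le\sqrt T$. Averaging \eqref{eq:potential} over $t\in[T]$ proves the theorem. \qed

\subsubsection{Proof for Theorem~\ref{thm:fixed} (Fixed $A$)}

We may assume $\E[D^2]<\infty$, and $R\le C^2$ by Assumption~\ref{as:clip}. Now $H^t=\sqrt t\,A$ is deterministic and non-decreasing. In place of \eqref{eq:growth}, use
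\[
\frac{\E[(g^t)^2]}{H^t}\le\frac{RA}{\sqrt t}\le2R\,(\sqrt t-\sqrt{t-1})\,A=2R\,(H^t-H^{t-1}).
\]
Then \eqref{eq:step} holds in expectation with $G_0=\frac{D^2}{2\alpha}+\alpha R$. The rest of the proof uses only its expectation and applies unchanged. \qed

\end{document}
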